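\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem*{mainresult}{Main Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\EO}{\mathsf{E}_{\Omega}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Bx}{\mathbb{B}}
\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp $l_1$-Recovery Thresholds for Stationary Fourier Sampling and the Gain from Blue Noise}
\author{Claude}
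\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recovery of a complex sparse spectrum from a fixed fraction of its Fourier samples by $l_1$-minimization is studied. The samples lie on a stationary random subset of $\Z^d$ that is mixing and obeys a fourth-moment bound. The coefficients have uniform phases and are non-zero independently, with a probability that varies with frequency. When this probability profile is constant, the threshold is known to be that of a Gaussian matrix. We determine the sharp threshold for every Riemann integrable profile. It is given by a convex feasibility problem for the mean and standard deviation of a random point-spread function. For a small trigonometric perturbation of a constant profile, the second-order shift of the threshold is computed from the pair correlation of the samples: repulsion raises it and attraction lowers it. In an example far from the constant case, a repulsive pattern of rate below $1/2$ recovers a band spectrum of overall density $0.279$. Independent sampling at rate $1/2$ fails on it, and the Gaussian threshold is $0.229$.
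\end{abstract}

\section{Introduction}

Many problems in spectroscopy and imaging ask for a sparse vector $\vm{x}\in\C^N$, given $M<N$ linear observations $\vm{y}=\vm{D}\vm{x}$. The usual estimate solves
\begin{equation}
\min_{\tilde{\vm{x}}\in\C^N}\|\tilde{\vm{x}}\|_1\quad\text{s.t.}\quad \vm{D}\tilde{\vm{x}}=\vm{y}.
\label{eq:bp}
\end{equation}
For a Gaussian $\vm{D}$, the success of \eqref{eq:bp} is decided by two numbers, the sampling rate $\alpha=M/N$ and the fraction of non-zero entries \cite{ALMT}. The same trade-off was observed for many structured matrices \cite{DT}. Universality theorems for regularized regression followed \cite{DSL}. Recently, Chen \emph{et al.} \cite{Chen} proved the Gaussian trade-off for \eqref{eq:bp} itself, for every matrix whose row-space projection satisfies an $l_4$ bound. Their theorem covers partial Fourier matrices. It assumes random signs or phases and a uniformly distributed support.

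For such signals, all sufficiently irregular Fourier sampling patterns are thus equally good. Practitioners nevertheless prefer \emph{blue-noise} patterns, in which nearby samples repel each other. Examples are jittered sampling in seismology \cite{HH}, Poisson-gap sampling in NMR \cite{HTW} and Poisson-disc sampling in MRI \cite{LP}. Kasprzak \emph{et al.} \cite{KUK} attributed the advantage in NMR to the clustering of real spectra. Guarantees for structured or non-uniform supports exist \cite{BBW,RS}, but they are sufficient conditions with logarithmic factors, so they cannot rank patterns whose thresholds differ by a constant factor.

A quantitative hint comes from another model. Using the replica method, Vehkaper\"a \emph{et al.} \cite{VKC} predicted that a concatenation of two Haar orthogonal matrices matches the Gaussian threshold when both blocks are equally sparse and exceeds it otherwise. The decoder need not know which block is denser. The prediction was extended to more blocks in \cite{KVC}. If a signal is sampled on the even integers, each half of its spectrum also corresponds to an orthogonal basis. This suggests that the gain of blue noise has the same origin.

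We prove that there is such a gain and compute it. The samples form a stationary mixing set with a fourth-moment bound. The coefficient at frequency $f$ is non-zero with probability $\rho(f)$, independently of the others, and has a uniform phase. In this setting:
\begin{itemize}
\item The Main Result gives the sharp threshold for every pattern and every Riemann integrable $\rho$.
\item Theorem~\ref{thm:second} expands the threshold to second order around a constant $\rho$. Each lag contributes a term whose sign is opposite to that of the correlation between samples at that lag.
\item Theorem~\ref{thm:band} exhibits a band spectrum that blue noise recovers although its density is more than $20\%$ above the Gaussian threshold. Independent sampling fails on it.
\end{itemize}

The proofs do not use the replica method. They use an iteration with divergence-free nonlinearities, as in orthogonal approximate message passing \cite{MP}, analyzed by Gaussian integration by parts in the manner of \cite{Cha,NP}. Two parts of the plan appear in \cite{Chen} for uniform supports. One is to construct both certificates and descent directions by a finite iteration. The other is to pass from approximate to exact recovery through an $l_4$ bound, smoothing and thinning. In \cite{Chen} the iteration is driven by the row-space projection. Here it is driven by an arbitrary linear filter adapted to the pattern, and the optimization over these filters is what produces the threshold.

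\section{Problem Setting}

Fix $d\ge1$ and let $N=n^d\to\infty$. Times range over $\Bx=\{0,\dots,n-1\}^d$, and the frequencies are $f_j=j/n\in\T^d$ for $j\in\Z_n^d$. Put $w_k(f)=\e^{-2\pi\im k\cdot f}$, and let $\vm{U}$ be the unitary matrix with $U_{tj}=N^{-1/2}\e^{2\pi\im t\cdot f_j}$. Integrals without a stated domain are over $\T^d$.

A \emph{pattern} is a stationary random set $\Omega\subset\Z^d$, with indicators $\omega_t$ and rate $\alpha=\EO\,\omega_0\in(0,1)$, such that
\begin{itemize}
\item[(P1)] $\Omega$ is mixing under translations;
\item[(P2)] $\sup_f\EO|\sum_{t\in\Bx}(\omega_t-\alpha)w_t(f)|^4=O(N^2)$.
\end{itemize}
Both conditions hold under finite-range dependence. This includes independent sampling and the Mat\'ern hard-core model of Poisson-disc sampling. They hold for aperiodic renewal processes with bounded gaps, which mix exponentially fast. They also hold for stationary determinantal processes. These are mixing \cite{LS} and negatively associated \cite{Ly}, so Rosenthal's inequality applies \cite{Sh}. The dictionary $\vm{D}$ consists of the rows of $\vm{U}$ indexed by $\Omega\cap\Bx$. Then $\vm{P}=\vm{D}^*\vm{D}$ is the orthogonal projection onto $V=(\ker\vm{D})^\perp$.

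A \emph{profile} is a Riemann integrable function $\rho:\T^d\to[0,1]$. The signal is independent of $\Omega$. Its entries $x_j$ are non-zero independently with probabilities $\rho(f_j)$ and have independent uniform phases. The non-zero moduli are arbitrary.

We generate the signal from independent standard complex Gaussians $\xi_j$. The entry $x_j$ is non-zero when $\e^{-|\xi_j|^2}<\rho(f_j)$, and its phase is $\xi_j/|\xi_j|$. For a number $\rho\in[0,1]$, let $F_\rho(\xi)=\{\xi/|\xi|\}$ if $\e^{-|\xi|^2}<\rho$, and let it be the closed unit disc otherwise. The subdifferential of the $l_1$-norm at $\vm{x}$ is
\[
\mathcal{F}=\prod_jF_{\rho(f_j)}(\xi_j),
\]
and $\vm{x}$ solves \eqref{eq:bp} if and only if $\mathcal{F}$ meets $V$.

Throughout, $G$ and $\xi$ are independent standard complex Gaussians, and $\|v\|=(\E|v|^2)^{1/2}$ for a random variable $v$. For comparison, a complex Gaussian dictionary needs the rate \cite{ALMT}
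\begin{equation}
\alpha_{\mathrm G}(\bar\rho)=\inf_{\tau\ge0}\big\{\bar\rho(1+\tau^2)+(1-\bar\rho)\E(|G|-\tau)_+^2\big\},\qquad \bar\rho=\int\rho .
\label{eq:DT}
\end{equation}

\section{Analysis}

\subsection{Recovery Criterion}

The criterion has a scalar part, which describes the signal, and a linear part, which describes the pattern. For $\rho\in[0,1]$ and real $b$, define
\begin{equation}
R_\rho(b)=\inf\big\{\|v-bG\|:\ v=v(G,\xi)\in F_\rho(\xi),\ \E v\bar G=b\big\},\qquad Q_\rho(b)=R_\rho(b)^2+b^2 .
\label{eq:R}
\end{equation}
Thus $R_\rho(b)$ is the size of the smallest uncorrelated correction that moves Gaussian noise of amplitude $b$ into $F_\rho$. It is convex and even in $b$, hence non-decreasing for $b\ge0$. It is also non-decreasing in $\rho$.

The number $Q_\rho(b)$ is the least $\|v\|^2$ under the constraints in \eqref{eq:R}. The projection of $G/\tau$ onto $F_\rho(\xi)$ minimizes $\|v-G/\tau\|$, so it is optimal for its own value of $b$. This gives the parametrization
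\begin{equation}
b=(1-\rho)B_1(\tau),\qquad Q_\rho(b)=\rho+(1-\rho)B_2(\tau),\qquad Q_\rho'(b)=2/\tau ,
\label{eq:param}
\end{equation}
where
\[
B_2(\tau)=\frac{1-\e^{-\tau^2}}{\tau^2},\qquad B_1(\tau)=\tau B_2(\tau)+I(\tau),\qquad I(\tau)=\int_\tau^\infty\e^{-r^2}\dd r .
\]
Together with its limits at $\tau=0$ and $\tau=\infty$, it covers $0\le b\le(1-\rho)\sqrt\pi/2$. Beyond this interval $R_\rho=\infty$.

A \emph{weight} is a complex sequence $u=(u_k)_{k\in\Z^d}$ that depends measurably on $\Omega$ and satisfies $\EO\sum_k|u_k|^2<\infty$. The weights form a Hilbert space $\HH$. Let $\HH_\Omega$ be the subspace of weights that vanish outside $\Omega$. Its orthogonal complement $\HH_\Omega^\perp$ consists of those that vanish on $\Omega$. The \emph{point-spread function} of $u$ is $\hat u=\sum_ku_kw_k$. Its mean and standard deviation are
\[
a_u(f)=\EO\,\hat u(f),\qquad b_u(f)=\big(\EO|\hat u(f)-a_u(f)|^2\big)^{1/2}.
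\]
They measure the gain and the aliasing noise at frequency $f$. Call the profile $\rho$ \emph{feasible} for $\Omega$ if some $u\in\HH_\Omega$ satisfies
\begin{equation}
\re a_u(f)\ \ge\ R_{\rho(f)}\big(b_u(f)\big)\qquad\text{for almost every } f .
\label{eq:crit}
\end{equation}
This is a convex condition on $u$. Any profile below a feasible one is feasible.

\begin{mainresult}
Let $\Omega$ be a pattern satisfying (P1) and (P2), and let $\vm{x}$ be drawn from a profile $\rho$ as in Section~II.
\begin{itemize}
\item[(a)] If $\rho+\varepsilon$ is a feasible profile for some $\varepsilon>0$, then $\vm{x}$ is the unique solution of \eqref{eq:bp} with probability tending to one.
\item[(b)] If $\rho$ is not feasible, then with probability tending to one $\vm{x}$ is not a solution of \eqref{eq:bp}.
\end{itemize}
\end{mainresult}

The proof is in Appendices~\ref{app:mp} and~\ref{app:main}. Infeasibility can be certified by a single weight. Let $z\in\HH_\Omega^\perp$ have real mean $a_z>0$. If $u\in\HH_\Omega$ satisfies \eqref{eq:crit}, then Parseval's identity and the Cauchy--Schwarz inequality give
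\begin{equation}
0=\re\langle u,z\rangle\ \ge\ \int\big(a_z\re a_u-b_zb_u\big)\ \ge\ \int\inf_{b\ge0}\big\{a_zR_\rho(b)-b_zb\big\}.
\label{eq:weak}
\end{equation}

\begin{remark}
For a constant $\rho\in(0,1)$, formula \eqref{eq:DT} equals $\min_{\tau,v}\|G-\tau v\|^2=1-\max_bb^2/Q_\rho(b)$. Take $u$ and $z$ supported at $k=0$, with $u_0$ a multiple of $\omega_0$ and $z_0=1-\omega_0$. Then \eqref{eq:crit} and \eqref{eq:weak} show that $\rho$ is feasible exactly when $\alpha\ge\alpha_{\mathrm G}(\rho)$. This agrees with \cite{Chen}.
\end{remark}

\subsection{Effect of Pair Correlations}

Let $\rho_0$ solve $\alpha_{\mathrm G}(\rho_0)=\alpha$, and let $\tau$ be the minimizer in \eqref{eq:DT}, so that $\rho_0\tau=(1-\rho_0)I(\tau)$. Let $b_0$ and $q_0=Q_{\rho_0}(b_0)$ be the values in \eqref{eq:param} at $(\rho_0,\tau)$. Define
\[
c_\pm=\frac{1\pm q_0}{q_0(1-\rho_0)},\qquad \lambda=\frac{\tau B_1(\tau)}{1-(1+\tau^2)\e^{-\tau^2}}>1,
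\]
and
\begin{equation}
\Gamma(\theta)=\frac{1-\theta}{4c_+}\Big(c_+^2-\frac{\lambda c_-^2}{1+(\lambda-1)\theta}\Big),\qquad\theta\ge0 .
\label{eq:Gamma}
\end{equation}
These quantities depend only on $\alpha$. The pattern enters through
\[
m_k=\Pr(k\in\Omega\mid0\in\Omega),\qquad \theta_k=\frac{m_k/(1-m_k)}{\alpha/(1-\alpha)},\qquad k\ne0 .
\]
Mixing implies $m_k<1$. The samples repel at lag $k$ if $\theta_k<1$ and attract if $\theta_k>1$.

Let $h=\sum_{k\neq0}h_kw_k$ be a real trigonometric polynomial, and put
\[
\rho_c(\varepsilon)=\sup\{r:\ r+\varepsilon h\text{ is a feasible profile}\}.
\]
By the Main Result, $\rho_c(\varepsilon)$ is the critical overall density among the profiles $r+\varepsilon h$.

\begin{theorem}
\label{thm:second}
For every pattern and every such $h$, as $\varepsilon\to0$,
\begin{equation}
\rho_c(\varepsilon)=\rho_0+\varepsilon^2\sum_{k\ne0}\Gamma(\theta_k)|h_k|^2+o(\varepsilon^2).
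\label{eq:second}
\end{equation}
For every $\alpha\in(0,1)$, the function $\Gamma$ is strictly decreasing, and $\Gamma(1)=0$.
\end{theorem}

The proof is in Appendix~\ref{app:second}. The coefficient of $\varepsilon^2$ is at most $\Gamma(0)\int h^2$. Equality holds exactly when no two samples differ by a lag that occurs in $h$. For $h$ containing all lags up to a given length, this is the minimum-distance rule of Poisson-disc sampling. Such a rule limits the rate, but weaker repulsion is available at any rate.

\begin{corollary}
For every $d$ and $\alpha\in(0,1)$ there is one pattern with the following property. For each $h\ne0$ as above and all sufficiently small $\varepsilon\neq0$, its critical density exceeds those of Gaussian dictionaries and of independent sampling at rate $\alpha$.
\end{corollary}

\begin{proof}
Take the determinantal process with kernel $K_0=\alpha$ and $K_k=c\,2^{-|k|_1}$ for $k\ne0$. For small $c>0$ its symbol $\sum_kK_kw_k$ takes values in $[0,1]$, so the process exists \cite{LS}. It has $m_k=\alpha-K_k^2/\alpha<\alpha$ at every lag, so the sum in \eqref{eq:second} is positive. The sum vanishes for independent sampling, and the Gaussian threshold is $\rho_0$.
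\end{proof}

\subsection{Numerical Examples}

At $\alpha=1/2$ one finds $\tau\approx0.789$, $\rho_0\approx0.229$, $c_+\approx2.91$, $c_-\approx0.318$, $\lambda\approx5.01$ and $\Gamma(0)\approx0.68$.

The criterion can also be used far from constant profiles. Let $d=1$, and let $\Omega_\eta$ be the stationary renewal process whose gaps are $2$ with probability $1-\eta$ and $3$ with probability $\eta$. It is a lattice with occasional slips, and its rate is $1/(2+\eta)<1/2$.

\begin{theorem}
\label{thm:band}
Let $\rho=0.57$ on an arc of length $0.49$ and $\rho=0$ elsewhere, so that $\bar\rho=0.2793$. There is $\eta_0>0$, independent of the position of the arc, such that for each fixed $0<\eta<\eta_0$, sampling on $\Omega_\eta$ gives exact recovery with probability tending to one. Independent sampling at rate $1/2$ fails with probability tending to one.
\end{theorem}

\begin{proof}
Multiplying $u_k$ by $w_k(f_0)$ translates $\hat u$, so the position of the arc does not affect feasibility. We use the values
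\[
B_1(0.7)=0.83893\ldots,\quad B_2(0.7)=0.79055\ldots,\quad B_1(1.25)=0.70063\ldots,\quad B_2(1.25)=0.50584\ldots
\]

\emph{Recovery.} Let $a=\sum_ka_kw_k$ be a real trigonometric polynomial, and put $u_k=(2+\eta)a_k\omega_k$. Then $a_u=a$. As $\eta\to0$, the finite-dimensional laws of $\Omega_\eta$ converge to those of a uniformly chosen coset of $2\Z$. For the two cosets, $\hat u(f)=a(f)\pm a(f+\frac12)$. Hence $b_u(f)\to|a(f+\frac12)|$ uniformly. For $a>0$, the limit of \eqref{eq:crit} is
\begin{equation}
Q_{\rho(f)}\big(a(f+\tfrac12)\big)\le a(f)^2+a(f+\tfrac12)^2 .
\label{eq:pair}
\end{equation}
Choose a continuous $a$ with values in $[0.3,0.838]$, equal to $0.838$ on the arc, for which the right side is the constant $0.3^2+0.838^2>0.7922$. This is possible because the arc is shorter than $1/2$. By \eqref{eq:param} and monotonicity, the left side is at most $Q_{0.57}(0.3)<0.7876$ on the arc and at most $Q_0(0.838)<0.7906$ elsewhere. These points lie where $Q$ is finite and continuous. The inequality therefore survives approximating $a$ by a trigonometric polynomial, taking $\eta$ small and raising $\rho$ slightly. Part (a) of the Main Result applies.

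\emph{Failure.} Let $a=\sum_ka_kw_k$ now equal $4/3$ on the arc and $1/2$ elsewhere. For independent sampling, the weight $z_k=2a_k(1-\omega_k)$ has $a_z=a$ and $b_z^2=\int a^2<1$. Since $B_1^2\le B_2$, we have $R_\rho(b)^2\ge\rho+\rho b^2/(1-\rho)$. Minimizing over $b$ gives, on the arc,
\[
\tfrac43R_\rho(b)-b\ge\big(\tfrac{16}9\rho-(1-\rho)\big)^{1/2}>0.76 .
\]
At $b=B_1(0.7)$, the convex function $R_0$ has value $0.2945\ldots$ and slope $2.001\ldots$ Its tangent there gives $\frac12R_0(b)-b>-0.70$ for all $b\ge0$. As $0.49\cdot0.76>0.51\cdot0.70$, the right side of \eqref{eq:weak} is positive. So $\rho$ is infeasible, and part (b) applies.
\end{proof}

\section{Conclusions and Discussion}

For mixing stationary Fourier sampling with a fourth-moment bound, and for independent supports with uniform phases, the $l_1$ threshold is determined by \eqref{eq:crit}. Only the rate of the pattern matters when the profile is constant. Near a constant profile, repulsion helps and attraction hurts, by the amounts in \eqref{eq:second}. The decoder uses no knowledge of the profile. In \eqref{eq:pair} the two half-bands are forced to carry the same energy, which parallels the constraint between the two blocks found in \cite{VKC}.

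We do not claim that blue noise is better for every profile. Patterns with a periodic component, such as jittered grids, violate (P1) and are not covered. Neither are variable-density patterns or sparsity in a wavelet basis.

\appendices

\section{Message Passing}
\label{app:mp}

In this appendix $\Omega$ is fixed, and $\E$ refers to the signal and to auxiliary noise. We identify $\C$ with $\mathbb{R}^2$, so that matrices are $N\times N$ arrays of real blocks, and $|\cdot|$ is the Euclidean norm of a block. All matrices have operator norm bounded by a constant independent of $N$. A possibly random matrix $\vm{B}$ is
\[
\text{\emph{thin} if }\ \E\sum_{i,j}|B_{ij}|^4=o(N),\qquad\text{\emph{negligible} if }\ \E\sum_{i,j}|B_{ij}|^2=o(N).
\]
Negligible matrices are thin, and a product with a negligible factor is negligible. If $\vm{B}$ is thin and $\vm{B}'$ is arbitrary, then by Cauchy--Schwarz
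\begin{equation}
\E\sum_{i,j}|B_{ij}|^2|B'_{ij}|^2=o(N).
\label{eq:had}
\end{equation}

Let $\vm{X}$ have independent $\mathcal N(0,\frac12)$ entries. We use the Poincar\'e inequalities $\E|\varphi-\E\varphi|^p\le C\E|\nabla\varphi|^p$ for $p=2,4$. We also use the identity \cite{Cha,NP}
\begin{equation}
\Cov\big(\varphi_1(\vm{X}),\varphi_2(\vm{X})\big)=\frac12\int_0^1\E\big\langle\nabla\varphi_1(\vm{X}'),\nabla\varphi_2(\vm{X})\big\rangle\,\dd s,
\label{eq:cov}
\end{equation}
in which $\vm{X}'$ is a copy of $\vm{X}$ with correlation $s$.

Let $\vm{Y}=(Y_j)$ be a smooth function of $\vm{X}$, with bounded Lipschitz constant and blocks of bounded size. A block-diagonal matrix $\vm\Delta$ is \emph{local} if $\Delta_j$ is a function of $Y_j$ that is bounded together with its gradient, uniformly in $j$ and $N$. A \emph{word} is a product $\vm{H}_0\vm\Delta_1\vm{H}_1\cdots\vm\Delta_k\vm{H}_k$, where the $\vm{H}_r$ are deterministic and thin and the $\vm\Delta_r$ are local with mean zero.

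\begin{lemma}
\label{lem:word}
Let $\vm{W}$ be a word. (i) $\vm{W}$ is thin. (ii) If $\vm\Delta,\tilde{\vm\Delta}$ are local and one of them has mean zero, then $\E[\vm\Delta\vm{W}\tilde{\vm\Delta}]$ is negligible.
\end{lemma}

\begin{proof}
We use induction on $k$. Part (i) is trivial for $k=0$. For $k\ge1$ and each $r$, write $\vm{W}=\vm{L}\vm\Delta_r\vm{R}$. Then $\vm{L}$ is a shorter word, hence thin. The chain rule and the Lipschitz bound on $\vm{Y}$ give
\begin{equation}
|\nabla W_{ij}|^2\le C\sum_r\sum_l|L_{il}|^2|R_{lj}|^2 .
\label{eq:grad}
\end{equation}
The rows and columns of $\vm{R}$ have bounded norm. Poincar\'e's inequality and Cauchy--Schwarz therefore yield
\[
\sum_{i,j}\E|W_{ij}-\E W_{ij}|^4\le C\sum_r\E\sum_{i,l,j}|L_{il}|^4|R_{lj}|^2=o(N).
\]
Moreover, $\E\vm{W}=\vm{H}_0\E[\vm\Delta_1\vm{H}_1\cdots\vm{H}_k]$ is negligible by (ii) for a shorter word. This proves (i).

For (ii) we may assume $\E\vm\Delta=\vm{0}$, after transposing if necessary. Apply \eqref{eq:cov} to the entries of $\Delta_i$ and $(\vm{W}\tilde{\vm\Delta})_{ij}$. The second gradient falls on one local factor of $\vm{W}\tilde{\vm\Delta}$. Let $\vm{L}$ and $\vm{R}$ be the products to the left and right of that factor. Its contribution is $\E[\vm{M}\vm{R}]$, where
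\[
|M_{il}|\le C\,|L_{il}|\,\big|\big(\nabla\vm{Y}(\vm{X}')\nabla\vm{Y}(\vm{X})^\trans\big)_{il}\big| .
\]
The word $\vm{L}$ is thin by (i), so $\vm{M}$ is negligible by \eqref{eq:had}.
\end{proof}

A \emph{cylinder function} is a function of finitely many $\omega_t$. A weight is \emph{finite} if it has finitely many non-zero terms, each a cylinder function. Finite weights are dense in both $\HH_\Omega$ and $\HH_\Omega^\perp$. For a cylinder function $\varphi$, let $\vm{C}[\varphi]=\vm{U}^*\diag(\varphi(\omega_{t+\cdot}))_{t\in\Bx}\vm{U}$, which is circulant. We identify a function of $f$ with the diagonal matrix of its values at the $f_j$. For a finite weight $u$, put
\[
\vm{H}=\sum_kw_k\,\vm{C}[u_k-\EO u_k],\qquad\vm{A}=a_u+\vm{H}.
\]
In the time domain, $\vm{A}$ sends an impulse at $t$ to the sequence with values $u_k(\omega_{t+\cdot})$ at $t+k$ modulo $n$. Only $o(N)$ times $t$ lie near the boundary of $\Bx$. Hence $(\vm{I}-\vm{P})\vm{A}$ is negligible if $u\in\HH_\Omega$, and $\vm{P}\vm{A}$ is negligible if $u\in\HH_\Omega^\perp$.

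Call a deterministic complex diagonal matrix $\vm\Lambda$ \emph{slowly varying} if
\[
\lim_{s\to0}\ \limsup_{N\to\infty}\ \max_{|i|\le sn}\ N^{-1}\sum_j|\Lambda_{j+i}-\Lambda_j|^2=0 .
\]

\begin{lemma}
\label{lem:alg}
For almost every $\Omega$ and every finite $u$, the matrices $\vm{H}$ and $\vm{H}\vm{H}^*-b_u^2$ are thin. If $\vm\Lambda$ is slowly varying, then $\vm{H}\vm\Lambda\vm{H}^*$ is the sum of a slowly varying matrix and a thin one.
\end{lemma}

\begin{proof}
The entries of $\vm{C}[\varphi-\EO\varphi]$ are normalized Fourier coefficients of a stationary sequence. By van der Corput's inequality and the ergodic theorem, the limit superior of the largest squared entry is almost surely at most
\[
CK^{-d}\sum_{|k|_\infty<K}\big|\Cov\big(\varphi(\omega),\varphi(\omega_{k+\cdot})\big)\big|
\]
for every $K$. By (P1) it is zero. This is the uniform Wiener--Wintner argument \cite{Bo}. Cylinder functions have a countable basis, so almost surely $\vm{C}[\varphi]-\EO\varphi$ is thin for all of them. The first assertion follows by expanding $\vm{H}$ and $\vm{H}\vm{H}^*$.

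Next, $\vm{C}[\varphi]w_l$ equals $w_l\vm{C}[\varphi(\omega_{l+\cdot})]$ up to a negligible boundary term. Thus $\vm{H}w_l\vm{H}^*$ is a trigonometric polynomial plus a thin matrix. Fej\'er means approximate a slowly varying $\vm\Lambda$ in mean square, to any accuracy, by trigonometric polynomials of bounded degree with bounded coefficients. Hence the diagonal part of $\vm{H}\vm\Lambda\vm{H}^*$ is slowly varying and the remainder is thin.
\end{proof}

A function $\psi(f,G,\xi)$ is \emph{equivariant} if multiplying $G$ and $\xi$ by a common phase multiplies $\psi$ by that phase. Let $\Psi$ be the set of equivariant $\psi$ with $\E\psi\bar G=0$ and $\E|\psi|^2\le1$ for almost every $f$. We consider the two costs
\[
\ell(f,\xi,v)=\dist\big(v,F_{\rho(f)}(\xi)\big)^2\qquad\text{and}\qquad\ell(f,\xi,v)=-\min_{v'\in F_{\rho(f)}(\xi)}\re(\bar v'v).
\]
Both are convex in $v$ and continuous at almost every $(f,\xi)$. Both change by at most $C(1+|v|+|\tilde v|)|v-\tilde v|$ when $v$ is replaced by $\tilde v$. Their averages are therefore stable under small mean-square errors.

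\begin{lemma}
\label{lem:real}
Let $\ell$ be either cost, and let $u\in\HH_\Omega$, $\psi\in\Psi$ and $\varepsilon>0$. For almost every $\Omega$ there are random vectors $\vm{v}\in V$ with $\E\|\vm{v}\|_2^2=O(N)$ and
\[
\limsup_{N\to\infty}\frac1N\sum_j\E\,\ell(f_j,\xi_j,v_j)\le\int\E\,\ell(f,\xi,a_u\psi+b_uG)\,\dd f+\varepsilon .
\]
The same holds with $\HH_\Omega^\perp$ and $V^\perp$ in place of $\HH_\Omega$ and $V$.
\end{lemma}

\begin{proof}
\emph{Step 1: the iteration.} The map $u\mapsto(a_u,b_u)$ is a contraction into $L^2$, so we may assume that $u$ is finite. We may also assume that $\psi$ is a finite combination, with coefficients continuous in $f$, of smooth compactly supported functions of $(G,\xi)$. To arrange this, mollify in $f$ and interpolate finitely many values by a partition of unity. Both operations preserve $\Psi$. Then approximate each value by a smooth compactly supported equivariant function. Restore $\E\psi\bar G=0$ by subtracting a small multiple of a fixed such function, and rescale.

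Write $a=a_u$, $b=b_u$ and $\sigma(f)^2=1-\E|\psi(f,G,\xi)|^2$. Fix $\eta>0$ and an integer $T$. Let $\vm\zeta^0,\vm\zeta^1,\dots$ be further independent standard complex Gaussian vectors. Put $\vm{p}^0=\vm\zeta^0$ and, for $0\le t\le T$,
\begin{equation}
\vm{g}^t=\vm{H}\vm{p}^t,\qquad G_j^t=\frac{g_j^t+\eta\zeta_j^{2t+1}}{\sqrt{b(f_j)^2+\eta^2}},\qquad p_j^{t+1}=\psi(f_j,G_j^t,\xi_j)+\sigma(f_j)\zeta_j^{2t+2}.
\label{eq:iter}
\end{equation}
Let $X_j$ collect $\xi_j$ and the $\zeta_j^r$. The iterates are smooth equivariant functions of $\vm{X}$ with bounded Lipschitz constants. In particular they are centered, their covariance matrices are bounded, and their entries have bounded fourth moments. We claim that for each $t$ and each bounded continuous $\varphi$,
\begin{equation}
\frac1N\sum_j\big|\E\varphi(f_j,G_j^t,\xi_j)-\E\varphi(f_j,G,\xi)\big|\to0 .
\label{eq:se}
\end{equation}
Steps 2--4 prove this by induction. Assume that it holds at all times before $t$.

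\emph{Step 2: Jacobians.} We have $\nabla\vm{p}^{r+1}=\vm{E}^{r+1}+\vm{J}^r\vm{H}\nabla\vm{p}^r$ and $\nabla\vm{p}^0=\vm{E}^0$. Here the local matrix $\vm{J}^r$ is the derivative with respect to $\vm{g}^r$, and the local matrix $\vm{E}^{r+1}$ records the direct dependence on $\vm{X}$.

Equivariance gives $\E\psi G=0$, and $\E\psi\bar G=0$ by assumption. Gaussian integration by parts then shows that the real Jacobian $\partial_G\psi$ has mean zero. By \eqref{eq:se}, $\E\vm{J}^r$ is negligible for $r<t$. Put $\tilde{\vm{J}}^r=\vm{J}^r-\E\vm{J}^r$. Up to a negligible matrix,
\begin{equation}
\nabla\vm{p}^t=\sum_{r\le t}\vm{K}_r\vm{E}^r,\qquad\vm{K}_r=(\tilde{\vm{J}}^{t-1}\vm{H})\cdots(\tilde{\vm{J}}^r\vm{H}),\qquad\vm{K}_t=\vm{I}.
\label{eq:jac}
\end{equation}

A prime will denote evaluation at the copy $\vm{X}'$ in \eqref{eq:cov}. Lemma~\ref{lem:word} applies to primed and unprimed matrices together, since $(\vm{X},\vm{X}')$ is a linear image of one Gaussian vector. The local matrices needed below are $\vm{J}^r$, $(\vm{E}^r)'(\vm{E}^{r'})^\trans$ and $(\tilde{\vm{J}}^r)'\vm\Lambda(\tilde{\vm{J}}^{r'})^\trans$ with $\vm\Lambda$ slowly varying.

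Each of these has a slowly varying mean. First, multiplying all inputs by a common phase preserves their law and conjugates each block by a rotation. So each mean block is multiplication by a complex number. Second, shift the frequency index by $i$, where $|i|\le sn$. The circulant factors of $\vm{H}$ are unchanged, so $\vm{H}$ changes by $O(s)$ in operator norm. The coefficients in \eqref{eq:iter} change by amounts that tend to zero with $s$, and the law of the inputs is unchanged. By the Lipschitz bounds, the shifted and unshifted iterations can be coupled with a normalized mean-square difference that tends to zero with $s$, uniformly in $N$. This gives slow variation.

\emph{Step 3: covariance.} Let $\vm\Delta$ be one of these local matrices. We show that $\E[\vm{K}_r'\vm\Delta\vm{K}_{r'}^\trans]$ is block diagonal up to a negligible matrix, by induction on the lengths of the two products. This is trivial if both are empty. It follows from Lemma~\ref{lem:word}(ii) if exactly one is empty. Otherwise the middle of the product is
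\[
\vm{H}\vm\Delta\vm{H}^\trans=\vm{H}(\vm\Delta-\E\vm\Delta)\vm{H}^\trans+\tilde{\vm{H}}+\vm\Lambda,
\]
where $\tilde{\vm{H}}$ is deterministic and thin and $\vm\Lambda$ is slowly varying, by Lemma~\ref{lem:alg}. Each of the first two terms produces a word between two centered local matrices, whose mean is negligible. The third merges with its two neighbors into $(\tilde{\vm{J}}^r)'\vm\Lambda(\tilde{\vm{J}}^{r'})^\trans$, and the induction hypothesis applies.

By \eqref{eq:cov} and \eqref{eq:jac}, the covariance of $\vm{p}^t$ is thus block diagonal up to a negligible matrix. By \eqref{eq:se} at time $t-1$, we have $\E|p_j^t|^2\to1$ in the mean over $j$; for $t=0$ this is exact. Hence $\E\vm{p}^t(\vm{p}^t)^*-\vm{I}$ is negligible, and Lemma~\ref{lem:alg} gives
\begin{equation}
\frac1N\sum_j\big|\E|g_j^t|^2-b(f_j)^2\big|\to0 .
\label{eq:var}
\end{equation}

\emph{Step 4: normality.} Write $\vm{g}=\vm{g}^t$. For smooth $\varphi$ with bounded gradient, \eqref{eq:cov} gives
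\begin{equation}
\E\,g_j\varphi(g_j,X_j)=\frac12\int_0^1\E\Big[\big((\nabla\vm{g})'\nabla\vm{g}^\trans\big)_{jj}\partial_g\varphi+(\nabla\vm{g})'_{jj}\,\partial_X\varphi\Big]\dd s .
\label{eq:stein}
\end{equation}
Each $\vm{H}\vm{K}_r$ is a word. So $\nabla\vm{g}$ is thin, and the second term tends to zero in the mean over $j$.

Up to a negligible matrix, $(\nabla\vm{g})'\nabla\vm{g}^\trans$ is a sum of products of a word, a local matrix and a word. The bound \eqref{eq:grad} holds for such a product, and in each of its terms $\vm{L}$ or $\vm{R}$ is a word. By Poincar\'e's inequality and \eqref{eq:had}, the variances of the diagonal blocks sum to $o(N)$. We may therefore replace these blocks in \eqref{eq:stein} by their means. The resulting coefficient is the real covariance matrix of $g_j$, which is $\frac12\E|g_j|^2$ times the identity. With \eqref{eq:var} we obtain
\[
\big|\E\,g_j\varphi-\tfrac12b(f_j)^2\,\E\,\partial_g\varphi\big|\le\epsilon_j\sup|\nabla\varphi|,\qquad\frac1N\sum_j\epsilon_j\to0 .
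\]
Take for $\varphi$ the joint Fourier exponentials, and integrate the resulting differential equation for the characteristic function. Along any sequence of indices with $\epsilon_j\to0$ and $f_j\to f$, the variable $g_j$ converges to a circular Gaussian of variance $b(f)^2$ that is independent of $X_j$. Then $(G_j^t,\xi_j)$ converges to $(G,\xi)$. Compactness of $\T^d$ gives \eqref{eq:se}.

\emph{Step 5: averaging.} Put $v_j^t=a(f_j)\psi(f_j,G_j^t,\xi_j)+b(f_j)G_j^t$. By \eqref{eq:se} and the fourth-moment bounds, the average cost of each $\vm{v}^t$ converges to the integral in the lemma. Let $\bar{\vm{p}}=T^{-1}\sum_{t=1}^T\vm{p}^t$. Since $\vm{A}\vm{p}^t=a\vm{p}^t+\vm{g}^t$,
\[
\vm{A}\bar{\vm{p}}=\frac1T\sum_{t=1}^T\vm{v}^t+\frac1T\sum_{t=1}^T\big(\vm{g}^t-b\vm{G}^t+a\sigma\vm\zeta^{2t+2}\big)+\frac{a(\vm{p}^1-\vm{p}^{T+1})}T .
\]
By convexity, the cost of the first term is at most the average of the costs of the $\vm{v}^t$. As $N\to\infty$, the other terms have root mean square $O(\eta+T^{-1/2})$ per entry, with a constant depending only on $u$. Choose $\eta$ small and $T$ large. Finally, project $\vm{A}\bar{\vm{p}}$ onto $V$ or $V^\perp$. The error is a negligible matrix applied to a centered vector with bounded covariance, so its expected squared norm is $o(N)$.
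\end{proof}

\section{Proof of the Main Result}
\label{app:main}

\subsection{Failure}

Let $\mathcal{C}\subset\HH$ be the set of all weights satisfying \eqref{eq:crit}. It is non-empty, closed and convex, and by assumption it is disjoint from $\HH_\Omega$.

The two sets are at positive distance. Indeed, every $u\in\mathcal{C}$ has $b_u\le1$, so $\|u-\EO u\|\le1$. The component of the deterministic weight $\EO u$ in $\HH_\Omega^\perp$ has norm $\sqrt{1-\alpha}\,\|\EO u\|$. A sequence in $\mathcal{C}$ approaching $\HH_\Omega$ would thus be bounded, and a weak limit would lie in both sets. By separation, there are $z\in\HH_\Omega^\perp$ and $\gamma>0$ with $\re\langle u,z\rangle\ge\gamma$ on $\mathcal{C}$.

Let $v(f,G,\xi)\in F_{\rho(f)}(\xi)$ be equivariant. Put $c(f)=\E v\bar G$ and $r(f)=\|v-cG\|$. Rotating $G$ shows that $r\ge R_\rho(|c|)$. Define a weight by $\hat u=r-|c|(\hat z-a_z)/b_z$, omitting the last term where $b_z=0$. It belongs to $\mathcal{C}$, and therefore
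\[
\max_{\psi\in\Psi}\int\re\E\,\bar v\,(a_z\psi+b_zG)=\int\big(|a_z|r+b_z\re c\big)\ge\re\langle u,z\rangle\ge\gamma .
\]
The fields $v$ and $\psi$ range over weakly compact convex sets, and the objective is affine and continuous in each. By the minimax theorem, a single $\psi\in\Psi$ achieves at least $\gamma$ against every $v$. The pointwise minimizing $v$ can be chosen equivariant, so $a_z\psi+b_zG$ has average at most $-\gamma$ under the second cost.

Lemma~\ref{lem:real} now gives $\vm{v}\in V^\perp$ with $\E\|\vm{v}\|_2^2=O(N)$ and $\E\min_{\vm{v}'\in\mathcal{F}}\re\langle\vm{v}',\vm{v}\rangle\ge\gamma N/2$ for large $N$. Since
\[
\dist(\mathcal{F},V)=\max_{\vm{z}\in V^\perp,\ \|\vm{z}\|_2\le1}\ \min_{\vm{v}'\in\mathcal{F}}\re\langle\vm{v}',\vm{z}\rangle,
\]
Cauchy--Schwarz gives $\E\dist(\mathcal{F},V)^2\ge cN$ for some $c>0$. Resampling $\xi_j$ lowers the distance by at most $2|z_j|$, where $\vm{z}$ is a maximizer. By the Efron--Stein inequality its variance is at most $4$. Hence $\mathcal{F}\cap V=\emptyset$ with probability tending to one, for almost every $\Omega$. This proves (b).

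\subsection{Approximate Certificates}

Suppose that a profile $\rho$ is feasible, with weight $u$. Let $v(f,G,\xi)$ be the projection that attains $R_{\rho(f)}(b_u(f))$, as in \eqref{eq:param}. Put $\psi=(v-b_uG)/a_u$, and $\psi=0$ where $a_u=0$. Then $\psi\in\Psi$ and $a_u\psi+b_uG=v$. Lemma~\ref{lem:real} with the first cost gives
\begin{equation}
\E\dist(\mathcal{F},V)^2=o(N).
\label{eq:approx}
\end{equation}
The squared distance is at most $N$, so this also holds after averaging over $\Omega$.

\subsection{Exact Recovery}

This part adapts the smoothing and thinning scheme of \cite{Chen} to non-uniform profiles. Put $\vm{H}_0=\vm{I}-(N/M)\vm{P}$. This matrix is circulant, has zero diagonal and fixes every vector in $V^\perp$. Let $\chi$ be the sum of the fourth powers of the moduli in one of its columns. By (P2) and $M/N\to\alpha$, the variables $N\chi$ are tight. It is thus enough to work on the event $\chi\le C_0/N$, for an arbitrary fixed $C_0$. Let $\mathcal{K}=\{\vm{z}\in V^\perp:\|\vm{z}\|_1\le1\}$.

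\begin{lemma}
\label{lem:cover}
If $\chi\le C_0/N$, then $\mathcal{K}$ has Euclidean diameter $O(N^{-1/8})$. For $s\ge2$, it is covered by $\exp[C(Ns^{-3}\log s+\log N)]$ balls of radius $s/\sqrt N$.
\end{lemma}

\begin{proof}
For $\vm{z}\in\mathcal{K}$ we have $\|\vm{z}\|_2^2=\langle\vm{z},\vm{H}_0\vm{z}\rangle\le\chi^{1/4}$, which bounds the diameter.

For the covering we use Maurey's empirical method \cite{Ver}. The vector $\vm{z}$ is the mean of a random vector with values in $\{\vm{0},\pm\sqrt2\vm{e}_j,\pm\im\sqrt2\vm{e}_j\}$, where the $\vm{e}_j$ are the coordinate vectors. Let $\tilde{\vm{z}}$ be the average of $m$ independent copies. Then $\vm\delta=\vm{H}_0\tilde{\vm{z}}-\vm{z}$ is centered and $\E\sum_j|\delta_j|^4\le C\chi/m^2$.

Soft-threshold $\vm{H}_0\tilde{\vm{z}}$ at a level $\vartheta$. The squared error in entry $j$ is at most $4\vartheta|z_j|$ if $|\delta_j|\le\vartheta$, and at most $4|\delta_j|^4/\vartheta^2$ otherwise. With $\vartheta=(Nm^2)^{-1/3}$, some outcome has total squared error at most $C(Nm^2)^{-1/3}$. There are at most $\binom{4N+m}{m}$ possible values of $\tilde{\vm{z}}$. Take $m=\lceil C'N/s^3\rceil$ with $C'$ large.
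\end{proof}

Assume that $\rho+\varepsilon$ is a feasible profile. Choose $\eta,\kappa\in(0,1)$ with $\rho\e^{\eta^2}+\kappa\le\rho+\varepsilon$. Include each $j$ independently in a set $S_1$ with probability $\rho(f_j)\e^{\eta^2}$. Take new standard complex Gaussians $\xi_j$, and put $r_j=\xi_j/\max(|\xi_j|,\eta)$ on $S_1$ and $r_j=0$ elsewhere. The set $S=\{j:|r_j|=1\}$ and the phases $r_j$ on it have the law of the support and phases of $\vm{x}$. We use them as such.

Enlarge $S_1$ by adding each remaining index with probability $\kappa$ and an independent uniform phase. On $S_1$, assign the phases $(|r_j|\pm\im\sqrt{1-|r_j|^2})\xi_j/|\xi_j|$ with independent fair signs. The result is a signal whose profile is at most $\rho+\varepsilon$, so \eqref{eq:approx} holds for it. Take a point of its subdifferential closest to $V$, and average it conditionally on $\Omega$, $S_1$ and $\vm\xi$. The average lies in $\vm{r}+\mathcal{B}$, where
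\[
\mathcal{B}=\{\vm{v}:\ v_j=0\text{ on }S_1,\ |v_j|\le1-\kappa\text{ elsewhere}\}.
\]
Let $\vm{d}$ be $\vm{r}$ minus its projection onto the symmetric convex set $V+\mathcal{B}$. By Jensen's inequality, $\E\|\vm{d}\|_2^2=o(N)$. Put $Z=\sup_{\vm{z}\in\mathcal{K}}|\langle\vm{d},\vm{z}\rangle|$. Then
\begin{equation}
|\langle\vm{r},\vm{z}\rangle|\le(1-\kappa)\|\vm{z}_{S_1^c}\|_1+Z\qquad\text{for all }\vm{z}\in\mathcal{K}.
\label{eq:Z}
\end{equation}

Given $\Omega$ and $S_1$, the vector $\vm{d}$ is an odd, $\eta^{-1}$-Lipschitz function of $\vm\xi$. By Gaussian concentration, $\langle\vm{d},\vm{z}\rangle$ is a centered process with sub-Gaussian increments in $\vm{z}$. Dudley's chaining bound \cite{Ver}, stopped at radius $s_0/\sqrt N$, and Lemma~\ref{lem:cover} give
\[
\E Z\le C\frac{s_0}{\sqrt N}\E\|\vm{d}\|_2+\frac C\eta\Big(\int_{s_0}^\infty s^{-3/2}\sqrt{\log s}\,\dd s+N^{-1/8}\sqrt{\log N}\Big).
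\]
Letting $N\to\infty$ and then $s_0\to\infty$ shows that $\E Z\to0$.

Suppose that $\vm{x}$ is not the unique solution of \eqref{eq:bp}. Then some $\vm{z}\in\mathcal{K}$ with $\|\vm{z}\|_1=1$ has $\|\vm{z}_{S^c}\|_1\le|\langle\vm{r}_S,\vm{z}_S\rangle|$. Combining this with \eqref{eq:Z} yields
\begin{equation}
\kappa\|\vm{z}_{S_1^c}\|_1+\sum_{j\in S_1}(1-|r_j|)|z_j|\le Z .
\label{eq:bad}
\end{equation}

Fix $\gamma>0$ and let $\mathcal{K}_\gamma=\{\vm{z}\in\mathcal{K}:\|\vm{z}_{S_1^c}\|_1\le\gamma\}$. This set does not depend on $\vm\xi$. Let $\mu<1$ be the mean of $|r_j|$ for $j\in S_1$, and put $Z'=\sup_{\mathcal{K}_\gamma}\sum_{S_1}(|r_j|-\mu)|z_j|\ge0$. With independent fair signs $\epsilon_j,\epsilon_j'$,
\[
\E Z'\le2\E\sup_{\mathcal{K}_\gamma}\sum_{S_1}\epsilon_j|z_j|\le2\sqrt2\,\E\sup_{\mathcal{K}_\gamma}\sum_{S_1}(\epsilon_j\re z_j+\epsilon_j'\operatorname{Im}z_j)\le C\E\sup_{\mathcal{K}_\gamma}|\langle\vm{r},\vm{z}\rangle|\le C(\gamma+\E Z).
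\]
The first step is symmetrization and contraction. The second is the vector contraction inequality \cite{Mau} for the $1$-Lipschitz function $|\cdot|$ on $\mathbb{R}^2$. The third is Jensen's inequality, conditioning on the signs of the real and imaginary parts of $r_j$. The last is \eqref{eq:Z}.

If $Z\le\kappa\gamma$, then \eqref{eq:bad} forces $\vm{z}\in\mathcal{K}_\gamma$ and $Z'\ge(1-\mu)(1-\gamma)-\kappa\gamma$. For small $\gamma$, Markov's inequality thus bounds the failure probability by $\E Z/(\kappa\gamma)+C(\gamma+\E Z)$. Letting $N\to\infty$ and then $\gamma\to0$ proves (a). \hfill$\square$

\section{Second-Order Expansion}
\label{app:second}

\subsection{The Scalar Function}

The equation $\rho_0\tau=(1-\rho_0)I(\tau)$ is equivalent to $q_0=b_0/\tau$. For the optimal $v$ we have $\alpha=\|G-\tau v\|^2=1-\tau b_0$. Hence $b_0^2=(1-\alpha)q_0$ and $a_0:=R_{\rho_0}(b_0)=\sqrt{\alpha q_0}$.

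By \eqref{eq:param}, $Q_\rho(b)=\rho+(1-\rho)Q_0(b/(1-\rho))$. Also, $\dd B_1/\dd(1/\tau)=1-(1+\tau^2)\e^{-\tau^2}$. Differentiating twice gives
\begin{equation}
\frac{Q_{\rho_0+r}(b_0(1+\nu))}{q_0}=1+2\nu+c_+r+\lambda\Big(\nu+\frac r{1-\rho_0}\Big)^2+O(|\nu|^3+|r|^3).
\label{eq:taylor}
\end{equation}
We will also use $c_+-c_-=2/(1-\rho_0)$.

\subsection{Test Weights}

Let $\rho=\rho_0+t\varepsilon^2+\varepsilon h$ and $t_*=\sum_k\Gamma(\theta_k)|h_k|^2$. It suffices to show that for small $\varepsilon$ this profile is feasible if $t<t_*$ and infeasible if $t>t_*$. Define
\[
s_k=\frac{\lambda c_-}{2(1+(\lambda-1)\theta_k)},\qquad s=\sum_ks_kh_kw_k,\qquad X=\sum_k\theta_ks_kh_kw_k .
\]
Both functions are real, since $\theta_k=\theta_{-k}$. Comparing coefficients shows that
\begin{equation}
\lambda(X-c_-h/2)=X-s .
\label{eq:sX}
\end{equation}
Put $J_0=1$ and
\[
J_k=\varepsilon\frac{(1-\alpha)h_k}{\alpha(1-m_k)}\Big[s_k\omega_0+\frac{c_+}2(1-\omega_0)\Big],\qquad k\ne0 .
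\]
With $\kappa=\sqrt{q_0/\alpha}$, let $u_k=\kappa\omega_kJ_k$ and $z_k=(1-\omega_k)J_k$. Then $u\in\HH_\Omega$ and $z\in\HH_\Omega^\perp$. All expansions below are uniform in $f$. From $\EO\,\omega_0\omega_k=\alpha m_k$ we find
\begin{gather*}
a_u=a_0(1+\varepsilon a_1),\qquad a_1=X+\frac{(1-\alpha)c_+}{2\alpha}h,\qquad\EO|\hat u|^2=q_0(1+2\varepsilon X+\varepsilon^2q_2),\\
\int q_2=\sum_k\frac{1-\alpha+\alpha\theta_k}{\alpha^2}\Big(\alpha\theta_ks_k^2+\frac{(1-\alpha)c_+^2}4\Big)|h_k|^2 ,
\end{gather*}
where $q_2$ is a real trigonometric polynomial. Therefore $b_u=b_0(1+\varepsilon\nu_1+\varepsilon^2\nu_2+O(\varepsilon^3))$, with
\[
\nu_1=X-\frac{c_+}2h,\qquad2(1-\alpha)\nu_2=q_2-X^2-\frac{(1-\alpha)c_+^2}{4\alpha}h^2 .
\]
On substitution into \eqref{eq:taylor} the first-order terms cancel, and
\begin{equation}
R_\rho(b_u)^2-a_u^2=q_0\varepsilon^2\Theta+O(\varepsilon^3),\qquad\Theta=c_+t+2\nu_2-q_2+\lambda(X-c_-h/2)^2 .
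\label{eq:defect}
\end{equation}
Parseval's identity and \eqref{eq:sX} give
\begin{equation}
\int\Theta=c_+t+\sum_k(1-\theta_k)\Big(\theta_ks_k^2-\frac{c_+^2}4+\frac{(1-\theta_k)s_k^2}\lambda\Big)|h_k|^2=c_+(t-t_*).
\label{eq:mean}
\end{equation}

\emph{Feasibility for $t<t_*$.} Add $\varepsilon^2\delta_k\omega_k(1-\omega_0)$ to $u_k$ for finitely many $k\ne0$, where $\delta_{-k}=\bar\delta_k$. This changes $\EO|\hat u|^2$ by $O(\varepsilon^3)$ and $a_u$ by $\varepsilon^2\alpha\sum_k(1-m_k)\delta_kw_k$. So $\Theta$ changes by a fixed non-zero multiple of this sum. Since $m_k<1$, we can cancel the non-constant part of $\Theta$. Then \eqref{eq:defect} is negative everywhere for small $\varepsilon$, and \eqref{eq:crit} holds.

\emph{Infeasibility for $t>t_*$.} We first check that $z$ has the correct slope. A direct calculation gives $a_z=1-\alpha+O(\varepsilon)$ and $\EO|\hat z|^2/a_z^2=(1-2\varepsilon s)/(1-\alpha)+O(\varepsilon^2)$. On the other hand, $R_\rho R_\rho'=Q_\rho'/2-b$. Use the derivative of the Taylor expansion \eqref{eq:taylor}, together with $\alpha a_1+(1-\alpha)\nu_1=X$ and \eqref{eq:sX}. This shows that both $b_z/a_z$ and $R_\rho'(b_u)$ equal
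\[
\sqrt{\frac\alpha{1-\alpha}}\Big(1-\frac{\varepsilon s}\alpha\Big)+O(\varepsilon^2).
\]
The same differentiation gives $b_0R_{\rho_0}''(b_0)/R_{\rho_0}'(b_0)=(\lambda-1)/\alpha>0$. So the convex function $b\mapsto a_zR_\rho(b)-b_zb$ is strongly convex near $b_u$ and has derivative $O(\varepsilon^2)$ there. Its infimum is within $O(\varepsilon^4)$ of its value at $b_u$.

Next, $\hat u/\kappa+\hat z=\hat J$, and the random part of $\hat J$ is $\varepsilon$ times a real function of $f$ times $\omega_0-\alpha$. Also $\omega_0-\alpha=(\hat u-a_u)/\kappa+O(\varepsilon)$. Thus $\hat z-a_z$ is a negative multiple of $\hat u-a_u$, up to an error $O(\varepsilon^2)$. The real part of their covariance is then $-b_zb_u+O(\varepsilon^4)$. Since $\langle u,z\rangle=0$, we get $\int(a_za_u-b_zb_u)=O(\varepsilon^4)$.

By \eqref{eq:defect} and \eqref{eq:mean}, the right side of \eqref{eq:weak} is therefore
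\[
\int a_z\big(R_\rho(b_u)-a_u\big)+O(\varepsilon^4)=\frac{(1-\alpha)q_0c_+}{2a_0}(t-t_*)\varepsilon^2+O(\varepsilon^3).
\]
This is positive for small $\varepsilon$, so no feasible weight exists. Formula \eqref{eq:second} follows.

\subsection{Monotonicity}

From \eqref{eq:Gamma}, $4c_+\Gamma'(\theta)=-c_+^2+\lambda^2c_-^2/(1+(\lambda-1)\theta)^2$. It remains to show that $\lambda<c_+/c_-$. Put
\[
x=\tau^2,\qquad\beta=\tau B_1(\tau),\qquad A=1-(1+x)\e^{-x},\qquad K=x-1+\e^{-x}.
\]
Then $\lambda=\beta/A$ and $c_+/c_-=1+2\beta/K$. The claim becomes $(\beta-A)K<2A\beta$.

The function $2A-K=3-x-(3+2x)\e^{-x}$ vanishes at $0$, first increases and then decreases, and is positive at $2$. So $K\le2A$ for $x\le2$, which gives the claim in this range.

For $x\ge2$ we use $K\le x(1-\e^{-x})\le x\beta$ and $\beta-A=x\e^{-x}+\tau I(\tau)\le(x+\frac12)\e^{-x}$. The claim then follows from $x^2+\frac52x+2<2\e^x$, which holds because $x^3/3>x/2$. This completes the proof of Theorem~\ref{thm:second}. \hfill$\square$

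\begin{thebibliography}{99}
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, 2014.
\bibitem{DT} D. Donoho and J. Tanner, ``Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing,'' \emph{Phil. Trans. R. Soc. A}, vol.~367, 2009.
\bibitem{DSL} R. Dudeja, S. Sen, and Y. M. Lu, ``Spectral universality of regularized linear regression with nearly deterministic sensing matrices,'' arXiv:2208.02753.
\bibitem{Chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, ``A projection criterion for Gaussian phase transitions in basis pursuit,'' arXiv:2612.44452.
\bibitem{HH} G. Hennenfent and F. J. Herrmann, ``Simply denoise: Wavefield reconstruction via jittered undersampling,'' \emph{Geophysics}, vol.~73, 2008.
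\bibitem{HTW} S. G. Hyberts, K. Takeuchi, and G. Wagner, ``Poisson-gap sampling and forward maximum entropy reconstruction for enhancing the resolution and sensitivity of protein NMR data,'' \emph{J. Am. Chem. Soc.}, vol.~132, 2010.
\bibitem{LP} M. Lustig and J. M. Pauly, ``SPIRiT: Iterative self-consistent parallel imaging reconstruction from arbitrary $k$-space,'' \emph{Magn. Reson. Med.}, vol.~64, 2010.
\bibitem{KUK} P. Kasprzak, M. Urba\'nczyk, and K. Kazimierczuk, ``Clustered sparsity and Poisson-gap sampling,'' \emph{J. Biomol. NMR}, vol.~75, 2021.
\bibitem{BBW} C. Boyer, J. Bigot, and P. Weiss, ``Compressed sensing with structured sparsity and structured acquisition,'' arXiv:1505.01619.
\bibitem{RS} S. Ruetz and K. Schnass, ``Submatrices with nonuniformly selected random supports and insights into sparse approximation,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~42, 2021.
\bibitem{VKC} M. Vehkaper\"a, Y. Kabashima, S. Chatterjee, E. Aurell, M. Skoglund, and L. Rasmussen, ``Analysis of sparse representations using bi-orthogonal dictionaries,'' arXiv:1204.4065.
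\bibitem{KVC} Y. Kabashima, M. Vehkaper\"a, and S. Chatterjee, ``Typical $l_1$-recovery limit of sparse vectors represented by concatenations of random orthogonal matrices,'' arXiv:1208.4696.
\bibitem{MP} J. Ma and L. Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol.~5, 2017.
\bibitem{Cha} S. Chatterjee, ``Fluctuations of eigenvalues and second order Poincar\'e inequalities,'' \emph{Probab. Theory Related Fields}, vol.~143, 2009.
\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus}. Cambridge Univ. Press, 2012.
\bibitem{LS} R. Lyons and J. E. Steif, ``Stationary determinantal processes: Phase multiplicity, Bernoullicity, entropy, and domination,'' \emph{Duke Math. J.}, vol.~120, 2003.
\bibitem{Ly} R. Lyons, ``Determinantal probability measures,'' \emph{Publ. Math. IH\'ES}, vol.~98, 2003.
\bibitem{Sh} Q.-M. Shao, ``A comparison theorem on moment inequalities between negatively associated and independent random variables,'' \emph{J. Theoret. Probab.}, vol.~13, 2000.
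\bibitem{Bo} J. Bourgain, ``Double recurrence and almost sure convergence,'' \emph{J. Reine Angew. Math.}, vol.~404, 1990.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{Mau} A. Maurer, ``A vector-contraction inequality for Rademacher complexities,'' in \emph{Proc. Algorithmic Learning Theory}, 2016.
\end{thebibliography}

\end{document}
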